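# How Far Can Mini-Batching Help Adam Generalize? Sharp, Sampler-Dependent Thresholds in Two-Layer CNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang, Zhang, Cao and Zou (2025) argue that Adam with weight decay overfits a feature–noise model when an epoch has $O(1)$ batches, and generalizes when it has logarithmically many. We determine the size of this benefit in their model, for $\beta_1=\beta_2=\beta$ and $K\le\mathrm{polylog}(n)$ batches per epoch. Up to $n^{o(1)}$, the least weight decay at which Adam learns the feature is the full-batch value times $\max\{\beta^{G/2},s^{-1/4}\}$. Here $s$ is the noise sparsity, $G=2K$ for random reshuffling, and $G=K\log K$ for sampling with replacement. Above the floor $s^{-1/4}$, a fixed order has $G=K$. Changing only the sampler can therefore move the test error from $1-o(1)$ to $o(1)$. The floor holds for every sampler that keeps re-randomizing its batches, and it is attained at batch size $n/3$. It lies above the whole weight decay range of the mini-batch Adam theorem of Tang et al., so the feature learning behind that theorem fails at logarithmic $n/B$.

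## 1 Introduction

With a small learning rate, SGD follows gradient flow whether its batches are cycled, reshuffled or drawn independently. Adam (Kingma and Ba, 2015) divides by a moving average of squared mini-batch gradients, so its limiting dynamics depend on the batches.

Zou et al. (2023) introduced a data model on which full-batch Adam with weight decay memorizes noise. Tang et al. (2025) studied this model with batch size $B$. For weight decay $\lambda=o(\sigma_0^{q-2}\sigma_p/n)$, they state that Adam fails when $n/B=\Theta(1)$ and succeeds when $n/B\gtrsim\log(1/\epsilon)$, where $\epsilon$ is the stability constant. They also state that training stalls when $\lambda=\omega(\sigma_0^{q-2})$.

These statements leave three questions. Is the logarithm needed? Does $n/B$ alone decide the outcome? How much weight decay can mini-batching replace? Our contributions are as follows.

- **Sharp thresholds.** Theorems 4.1 and 4.2 give conditions for success and failure in terms of the gaps between visits to an example. For $\lambda$ in a polynomially wide range, the critical value of $n/B$ is $L_\lambda$ for a fixed order, $L_\lambda/2$ for reshuffling, and $L_\lambda/\log L_\lambda$ with replacement. The quantity $L_\lambda=\Theta(\log n)$ is explicit (Corollary 4.5).
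- **A limit on the benefit.** Theorem 4.3 shows that polylogarithmically many batches reduce the required weight decay by at most a factor $s^{1/4+o(1)}$, under any re-randomizing sampler. This contradicts the lemma from which Tang et al. deduce their mini-batch Adam theorem.
- **A matching example.** Corollary 4.6 attains this limit with three batches per epoch, by using each batch several times in a row.

Section 2 reviews related work and Section 3 sets up the problem. Section 4 states the results, Section 5 outlines the proofs, and Section 6 discusses limitations. Complete proofs are in Appendices A and B.

**Notation.** We write $[x]_+=\max\{x,0\}$, and logarithms are natural. Limits are as $n\to\infty$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log n$.

## 2 Related Work

**Feature learning with Adam.** The model, and the observation that memorized noise can reverse the learned feature, are due to Zou et al. (2023). The idea that weight decay erases an example's noise between visits is due to Tang et al. (2025). Both papers approximate Adam by sign descent. That approximation discards the second-moment memory which sets our thresholds.

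**Rarely active coordinates.** Reddi et al. (2018) used rare large gradients to make Adam diverge. Mehta et al. (2019) observed that coupled weight decay removes selective features. Sabri (2026) shows that a coordinate with no loss gradient moves toward zero by about $\eta$ per step, after a delay set by the second moment. Kar (2026) solves the fixed point of RMSProp for one logit with periodic arrivals. The bias found there is exponential in the period, and is numerically larger for random arrivals. Our factor $\beta^{G/2}$ has the same origin. We identify $G$ for random samplers and carry the analysis through to the test error of a nonlinear network.

**Implicit bias and batching.** Baek et al. (2025) and Cattaneo and Shigida (2026) show that the implicit bias of Adam depends on the batch size. Orvieto and Gower (2025) recommend $\beta_1=\beta_2$ and, following Balles and Hennig (2018), write the update in a mean–variance form that we use. Reusing a batch is the data echoing of Choi et al. (2019).

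## 3 Problem Setup

The data and the network are those of Tang et al. (2025).

**Definition 3.1 (Data model).** The label $y$ is uniform on $\{\pm1\}$. The input $\mathbf x$ consists of the patches $y\mathbf v$ and $\boldsymbol\xi=\boldsymbol\xi^\circ-\alpha y\mathbf v$, where $\mathbf v=\mathbf e_1\in\mathbb R^d$. The vector $\boldsymbol\xi^\circ$ has independent $\mathcal N(0,\sigma_p^2)$ entries on a uniformly random $s$-subset of $\{2,\dots,d\}$, and is zero elsewhere. The parameters satisfy
$$s=\Theta(d^{1/2}/n^2),\qquad \sigma_p^2=\Theta\big(1/(s\,\mathrm{polylog}(n))\big),\qquad \alpha=\Theta(\sigma_p\,\mathrm{polylog}(n)).$$

**Definition 3.2 (Two-layer CNN).** For $j\in\{\pm1\}$,
$$F_j(\mathbf W,\mathbf x)=\sum_{r=1}^m\Big([\langle \mathbf w_{j,r},y\mathbf v\rangle]_+^q+[\langle \mathbf w_{j,r},\boldsymbol\xi\rangle]_+^q\Big).$$
The width is $m=\mathrm{polylog}(n)$. The initial weights are independent $\mathcal N(0,\sigma_0^2)$ variables with $\sigma_0=\Theta(d^{-1/4})$. The margin of an example is $\mu=F_y-F_{-y}$, and its loss is $\log(1+e^{-\mu})$.

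**Training algorithm.** There are $n$ independent training examples, with margins $\mu_i$. Step $t$ uses a set $I_t$ of $B$ of them. Starting from zero moments, Adam computes, entrywise,
$$\mathbf g_t=\frac1B\sum_{i\in I_t}\nabla\log(1+e^{-\mu_i})+\lambda\mathbf W_t,$$
$$\mathbf M_t=\beta\mathbf M_{t-1}+(1-\beta)\mathbf g_t,\quad \mathbf V_t=\beta\mathbf V_{t-1}+(1-\beta)\mathbf g_t^2,\quad \mathbf W_{t+1}=\mathbf W_t-\frac{\eta\,\mathbf M_t}{\sqrt{\mathbf V_t}+\epsilon}.$$

**Condition 3.3.** We assume the following throughout.

1. The parameters $q\ge3$ and $\beta\in(0,1)$ are constants.
2. The dimension $d=\mathrm{poly}(n)$ is large enough that $s\ge n^{10}$, and $m\ge\log^2n$.
3. The ratio $K=n/B$ is an integer with $1\le K\le\mathrm{polylog}(n)$.
4. We have $\lambda\ge1/\mathrm{poly}(n)$ and $\eta=n^{-D}$, where $D$ is any sufficiently large constant. Also $\epsilon=\Theta(\lambda\eta)$, and the horizon is $T=\mathrm{poly}(n)/\eta$.

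**Samplers.** A sampler generates $(I_t)$ independently of the data and the initialization. Step $t$ *visits* example $i$ if $i\in I_t$. The *age* $A_i(t)$ is $t$ minus the last step $l\le t$ that visits $i$. A *window* is a set of $n$ consecutive steps in $[n,2T]$. We require that, with probability $1-o(1)$, all ages in all windows are $\tilde O(1)$.

**Definition 3.4.** The first two properties below are required with probability $1-o(1)$, uniformly over examples and windows. A sampler is:

- *$L$-retaining* if the fraction of steps with $A_i(t)>L$ is $o(1/\log n)$;
- *$L$-forgetting* if the average of $\mathbf 1\{A_i(t)\ge L\}-\beta^{A_i(t)/2}$ is at least $1/\mathrm{polylog}(n)$;
- *fresh* if each $I_t$ is a uniform $B$-subset independent of $(I_l)_{l\le t-n}$.

A *fixed order* cycles through one partition into $K$ batches. *Reshuffling* draws a new uniform ordered partition in every epoch. *Sampling with replacement* draws an independent uniform $B$-subset at every step. The last two samplers are fresh.

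## 4 Main Results

The training error $\mathrm{err}_{\mathcal S}$ and the test error $\mathrm{err}_{\mathcal D}$ are the probabilities that $\mu\le0$ under the training set and the data distribution. We say that Adam *loses the feature* if all of the following hold:

- every neuron has $\langle\mathbf w_{j,r},j\mathbf v\rangle\le n^2\eta$;
- the test loss is at least $\log2-o(1)$;
- the test margin is at most $\eta$ with probability at least $1/2-o(1)$.

Fix $\delta\in(0,1)$ and put
$$\lambda_0=\sigma_0^{q-2}/n,\qquad \kappa=\beta^{L/2}.$$
Every conclusion below holds with probability $1-o(1)$, simultaneously for all steps $n/\eta\le t\le T$.

### 4.1 Theoretical Results for General Samplers

**Theorem 4.1 (Forgetting samplers).** Suppose that the sampler is $L$-forgetting with $\kappa\ge s^{-1/4}$, or that $L=0$. If $n^{\delta}\kappa\lambda_0\le\lambda\le n^{-\delta}\sigma_0^{q-2}$, then:

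- $\mathrm{err}_{\mathcal S}=0$;
- $\mathrm{err}_{\mathcal D}=o(1)$, and the test margin exceeds $1$ with probability $1-o(1)$.

**Theorem 4.2 (Retaining samplers).** Suppose that the sampler is $L$-retaining and $\lambda\le n^{-\delta}\kappa\lambda_0$. Then Adam loses the feature. If in addition $\kappa\ge ns^{-1/4}$, then:

- $\mathrm{err}_{\mathcal S}=0$;
- $\mathrm{err}_{\mathcal D}=1-o(1)$.

Long gaps thus act as an exponential increase in the weight decay on the noise. The next theorem shows where this gain ends.

**Theorem 4.3 (The floor).** Suppose that the sampler is fresh and $\lambda\le n^{-\delta}s^{-1/4}\lambda_0$. Then Adam loses the feature.

Theorem 4.2 of Tang et al. assumes $\lambda=o(\sigma_p\lambda_0)$, which is $\tilde O(s^{-1/2})\lambda_0$ and so lies below the floor. That theorem allows $K=\Theta(\log^2n)$, because $\log(1/\epsilon)=\Theta(\log n)$. It is deduced from their Lemma 5.3, which asserts that some neuron has feature coefficient $\tilde\Theta(1)$. Our Theorem 4.3 contradicts this assertion under reshuffling and under sampling with replacement.

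Their argument treats every step dominated by weight decay as a decrease of $\langle\mathbf w,\boldsymbol\xi_i\rangle$. Early in training, however, the signs of the weights are nearly independent of $\boldsymbol\xi_i$. Shrinking the weights then does not cancel the gain made at each visit.

### 4.2 Theoretical Results for Standard Samplers

Put $L_\lambda=2\log(\lambda_0/\lambda)/\log(1/\beta)$, and define $G$ and $K_*$ as follows.

| Sampler | Effective gap $G$ | Critical batch count $K_*$ |
|---|---|---|
| Fixed order | $K$ | $L_\lambda$ |
| Reshuffling | $2K$ | $L_\lambda/2$ |
| With replacement | $K\log K$ | $L_\lambda/\log L_\lambda$ |

**Corollary 4.4 (Critical weight decay).** Let $\lambda_*=\lambda_0\max\{\beta^{G/2},s^{-1/4}\}$.

- If $n^\delta\lambda_*\le\lambda\le n^{-\delta}\sigma_0^{q-2}$, the conclusions of Theorem 4.1 hold.
- If $\lambda\le n^{-\delta}\lambda_*$, Adam loses the feature. For the fixed order, this part assumes $\beta^{G/2}\ge s^{-1/4}$.

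**Corollary 4.5 (Critical batch size).** Let $n^2s^{-1/4}\lambda_0\le\lambda\le n^{-\delta}\lambda_0$.

- If $K\le(1-\delta)K_*$, then $\mathrm{err}_{\mathcal S}=0$ and $\mathrm{err}_{\mathcal D}=1-o(1)$.
- If $K\ge(1+\delta)K_*$, then $\mathrm{err}_{\mathcal S}=0$ and $\mathrm{err}_{\mathcal D}=o(1)$.

The logarithmic transition proposed by Tang et al. therefore exists, at larger weight decay, and its location depends on the sampler. At $K\approx L_\lambda/4$, reshuffling misclassifies almost every test point and sampling with replacement almost none. The two runs can share the data, the initialization and every hyperparameter. At $K\approx3L_\lambda/4$, the same separation holds between a fixed order and reshuffling.

**Corollary 4.6 (Three batches attain the floor).** Reshuffle with $B=n/3$, and use each batch for $E=\lceil\log s/\log(1/\beta)\rceil$ consecutive steps. Then both parts of Corollary 4.4 hold with $\lambda_*=s^{-1/4}\lambda_0$.

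## 5 Proof Outline of the Main Results

Each coordinate $u$ has gradient $\lambda(u-z_t)$ for some target $z_t$. On the support of $\boldsymbol\xi_i^\circ$, the target vanishes except at visits to $i$. At initialization, its size at a visit is $h\approx\Lambda\sigma_0/\sqrt s$, where $\Lambda=\lambda_0/\lambda$. Memorization becomes self-reinforcing if these targets can raise $\langle\mathbf w,\boldsymbol\xi_i\rangle$ well above its initial size $\sigma_0$.

**Stage I: two routes to memorization.** The first route uses coordinates whose initial values have already decayed. A visit moves such a coordinate by $O(\eta)$. If $|u|\approx h\beta^{L/2}$, the second moment then protects it for $L$ steps, after which it loses $\eta$ per step. The losses win when $L<K$ for a fixed order and when $L<2K$ for reshuffling. With replacement, they win when $Ke^{-L/K}\gg1$. This route contributes $\sqrt s\,h\beta^{G/2}\approx\Lambda\beta^{G/2}\sigma_0$.

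The second route uses coordinates that are still decaying. Normalization cancels the first-order effect of a weak target, so their speed changes only by $O(h^2/u^2)$. Together they contribute $\sqrt s\,h^2/\sigma_0\approx\Lambda^2s^{-1/2}\sigma_0$, whatever the gaps are. This gives the floor.

The targets depend on all the initial weights, so the coordinates are not independent. Lemma B.1 handles this with a concentration bound that is uniform over target sequences.

**Stage II: persistence.** Memorized noise drives every feature coefficient below zero, and weight decay prevents its return. For retaining samplers, we then confine the training losses to a polynomial range. This keeps a reversed feature in both classes and gives test error $1-o(1)$.

## 6 Conclusion and Limitation

In this model, the benefit of mini-batching is governed by the tail of the gaps between visits. It grows exponentially with the effective gap and stops at a factor $s^{1/4}$ in weight decay.

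Our proofs use $\beta_1=\beta_2$, which makes the scalar dynamics monotone. We do not treat AdamW or polynomially large $n/B$. In particular, the small-batch synthetic experiment of Tang et al. has $n/B>s\sigma_p$ and lies outside our range. We do not prove the floor for a fixed order. Theorem 4.3 bounds the test loss and the margin, but does not determine the sign of outputs smaller than $\eta$.

## A Preliminaries

### A.1 Asymptotic Conventions and Initialization

Put $\Lambda=\lambda_0/\lambda$, $\nu=\delta/(10q)$ and $\omega=n^2\eta$. We call $\tau=\eta t$ the *time* of step $t$. We often use
$$\sigma_p,\alpha=\tilde\Theta(s^{-1/2}),\qquad \sqrt s\,\sigma_0=\Theta(1/n).$$
Since $D$ is large, $\eta^{1/3}$ is smaller than each fixed product of powers of $n,s,\lambda$ appearing below. Constants may depend on $q,\beta,\delta$ and the exponents in Condition 3.3. The concentration inequalities we use can be found in Boucheron et al. (2013).

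Let $\mathcal B_i$ be the support of $\boldsymbol\xi_i^\circ$, and define
$$a_{j,r}=\langle\mathbf w_{j,r},j\mathbf v\rangle,\qquad N_{j,r,i}=\langle\mathbf w_{j,r},\boldsymbol\xi_i^\circ\rangle,$$
$$b_{j,r,i}=\langle\mathbf w_{j,r},\boldsymbol\xi_i\rangle=N_{j,r,i}-\alpha jy_ia_{j,r},\qquad \ell_i=\frac1{1+e^{\mu_i}}.$$
We drop indices when they are fixed. Example $i$ is *seeded* in neuron $(j,r)$ if $y_i=j$ and $N_{j,r,i}(0)\ge\sigma_0\|\boldsymbol\xi_i^\circ\|_2$.

**Lemma A.1.** With probability $1-o(1)$, the following hold.

1. The sets $\mathcal B_i$ are disjoint. Each $\boldsymbol\xi_i^\circ$ has $\ell_\infty$ norm at most $\sigma_p\log n$ and $\ell_1$ norm at least $s\sigma_p/2$.
2. All initial weights have size at most $\sigma_0\log n$, and $|N_{j,r,i}(0)|=\tilde O(\sigma_0)$.
3. For each $j$, we have $\sigma_0\le\max_ra_{j,r}(0)\le\sigma_0\log^{1/4}n$.
4. Each example is seeded in some neuron. For each neuron, every batch up to step $2T$ contains at least $B/20$ examples seeded in it.

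*Proof.* Some two supports meet with probability $O(n^2s^2/d)=O(n^{-2})$. The rest of items 1–3 follows from Gaussian tail bounds and $\log^2n\le m\le\mathrm{polylog}(n)$. Given data with disjoint supports, the variables $N_{j,r,i}(0)/(\sigma_0\|\boldsymbol\xi_i^\circ\|_2)$ are independent standard normals. Each exceeds $1$ with probability above $0.15$. Item 4 follows from Hoeffding's inequality and a union bound. ∎

We work on this event and on the events in the definition of the sampler.

### A.2 Gradients and Updates

For $k\in\mathcal B_i$, put $x_k=|\boldsymbol\xi_i[k]|$ and $u_k=\mathrm{sgn}(\boldsymbol\xi_i[k])\,\mathbf w_{j,r}[k]$, so that $N=\sum_kx_ku_k$. The stochastic gradient of any coordinate $u$ has the form $\lambda(u-z_t)$, and we call $z_t$ its *target*. Differentiation gives
$$\text{for }u_k:\quad z_t=x_kH_t,\qquad H_t=\frac{q\,jy_i}{B\lambda}\,\mathbf 1\{i\in I_t\}\,\ell_i[b_{j,r,i}]_+^{q-1},\tag{A.1}$$
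$$\text{for }a_{j,r}:\quad z_t=\frac q{B\lambda}\sum_{i\in I_t}\ell_i\Big([jy_ia_{j,r}]_+^{q-1}-\alpha[b_{j,r,i}]_+^{q-1}\Big).\tag{A.2}$$
All other coordinates have target zero.

Set $z_l=0$ for $l<0$, and define
$$\bar z_t=(1-\beta)\sum_{k\ge0}\beta^kz_{t-k},\qquad f_t(u)^2=\eta^2+(1-\beta)\sum_{k\ge0}\beta^k(z_{t-k}-u)^2,\qquad \psi_t(u)=\frac{\bar z_t-u}{f_t(u)}.$$
Then $f_t(u)^2=(\bar z_t-u)^2+\Sigma_t$, where $\Sigma_t\ge\eta^2$ does not depend on $u$. Hence $f_t$ is $1$-Lipschitz, and
$$-1/\eta\le\psi_t'\le0,\qquad |\psi_t(u)-\psi_t(u')|\le2|u-u'|/f_t(u).\tag{A.3}$$

A *trajectory* is a polynomially bounded sequence, with polynomially bounded targets, that moves by at most $\eta$ per step and satisfies
$$u_{t+1}-u_t=\eta\,\frac{\bar z_t-u_t+O(\eta)}{f_t(u_t)}\qquad(t\ge n).\tag{A.4}$$

**Lemma A.2.** Every coordinate of Adam is a trajectory.

*Proof.* Cauchy–Schwarz gives $|\mathbf M_t|\le\sqrt{\mathbf V_t}$. So steps are at most $\eta$, and all weights and targets are polynomially bounded. Write the step as $\eta P/Q$, where $P=-M_t/\lambda$ and $Q=(\sqrt{V_t}+\epsilon)/\lambda$. We have $|u_{t-k}-u_t|\le k\eta$, and $\beta^{n/2}$ is superpolynomially small. Thus $P=\bar z_t-u_t+O(\eta)$ and, by Minkowski's inequality, $Q=f_t(u_t)+O(\eta)$. Since $|P/Q|\le1$, we get $f_t(u_t)P/Q=P+O(\eta)$. ∎

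### A.3 Preliminary Lemmas

The following lemmas concern an arbitrary trajectory. Each also applies to $(-u,-z)$.

**Lemma A.3 (Ceiling).** If $z_l\le Z$ for $t_0\le l<t$, then $u_t\le\max\{u_{t_0},Z\}+2n\eta$.

*Proof.* The first $n$ steps add at most $n\eta$. Afterwards $\bar z_l\le Z+\eta$, so (A.4) is negative whenever $u_l\ge Z+C\eta$. ∎

**Lemma A.4 (Records).** Fix $u$ and put $e_l=\sqrt{(z_l-u)^2+\eta^2}$. Call $l$ a *record* if $f_l(u)\le\sqrt2\,e_l$. For every $t$, there is a record $l\in[t-C\log n,t]$ with $e_l\ge e_t$.

*Proof.* Choose $l\le t$ to maximize $e_l\beta^{(t-l)/4}$. Then $e_l\ge e_t$. Also $t-l=O(\log n)$, because all the $e$'s lie in $[\eta,\mathrm{poly}(n)]$. Finally $e_{l-k}\le\beta^{-k/4}e_l$, so $f_l(u)^2\le(1-\beta)\sum_k\beta^{k/2}e_l^2\le2e_l^2$. ∎

A quantity *rises at rate $\gamma$* at step $t$ if it gains at least $\gamma n\eta$ over the next $n$ steps. Suppose this happens whenever the quantity is below some level. Then it reaches that level in the corresponding time, and never again falls more than $O(n)$ steps' movement below it.

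**Lemma A.5 (Drift).** There is $\gamma=c/\log n$ such that $u$ rises at rate $\gamma$ at step $t\ge n$ if either condition below holds for all $l\in[t-n,t+n)$.

(a) $z_l\ge u_t+\omega$.

(b) The sampler is $L$-retaining. For some $\zeta\ge n\eta$ and some example $i$, we have $u_t\le\zeta$ and $z_l\ge-\zeta$, and $z_l\ge\zeta\kappa^{-1}\log^2n$ whenever $l$ visits $i$.

*Proof.* Fix $u=u_t$, and put $\zeta=n\eta$ in case (a). In both cases $z_l-u\ge-2\zeta$, so $z_l-u\ge e_l-5\zeta$.

Call $l\in[t,t+n)$ *protected* if $f_l(u)\ge\frac12\sqrt{1-\beta}\,\zeta\log^2n$. In case (a), every step is protected. In case (b), every step with $A_i(l)\le L$ is protected, by the term of $f_l$ from the last visit. So only $o(n/\log n)$ steps are unprotected, and each loses at most $\eta$.

At a protected step, $|u_l-u|\le\zeta$ gives $f_l(u_l)=(1+o(1))f_l(u)$. The numerator of (A.4) is at least $(1-\beta)e_l-O(\zeta)$. The step therefore loses at most $O(\eta/\log^2n)$, and it gains $\Omega(\eta)$ if $l$ is a record. By Lemma A.4, the window contains $\Omega(n/\log n)$ records. Summing proves the claim. ∎

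**Lemma A.6 (Weak targets).** Let the sampler be $L$-forgetting, or let $L=0$. Suppose that $|u_0|\le1$, that $h\kappa\ge\eta^{1/3}$, and that $|z_l|\le h\mathbf 1\{i\in I_l\}$ for all $l<t$. With $S_\tau(u)=\mathrm{sgn}(u)[|u|-\tau]_+$,
$$|u_t-S_\tau(u_0)|=\tilde O\Big(h\kappa+\frac{h^2}{h+\big||u_0|-\tau\big|}\Big).$$

*Proof.* Take $u_0\ge0$, and let $t_*$ be the first step with $u<3h$. We have $|\bar z_l|\le h$ and $\Sigma_l\le2h^2$. For $n\le l<t_*$, the step (A.4) therefore equals $-\eta(1-O(h^2/u_l^2))$ and is at most $-\eta/2$. Summing,
$$0\le u_l-(u_0-\eta l)\le O(h^2/u_l)+2n\eta\qquad(l<t_*).$$
If $t<t_*$ and $\tau\le u_0$, the claim follows from $u_t\ge\max\{3h,u_0-\tau\}$. If $t<t_*$ and $\tau>u_0$, the display shows that $u_t$ and $\tau-u_0$ are both $O(h)$, which also suffices.

Now let $t\ge t_*$. The display gives $\eta t_*=u_0+O(h)$, and Lemma A.3 gives $|u_t|\le4h$. This proves the claim when $L=0$ or $\tau\le u_0+\tilde O(h)$.

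For the remaining case, suppose that $u_l\ge h\kappa$, and let $A=A_i(l)$. If $A\ge1$, the last $A$ targets vanish and the older ones have total weight $\beta^A$. Cauchy–Schwarz gives
$$\bar z_l-u_l\le-(1-\beta)u_l+\beta^{A/2}f_l(u_l).$$
So the step is at most $\eta\beta^{A/2}$, which also holds for $A=0$. If $A\ge L$, then $|\bar z_l|\le h\kappa$ and $f_l(u_l)\le u_l+h\kappa+\eta$. Together these bounds give
$$(u_{l+1}-u_l)/\eta\le\beta^{A/2}-\mathbf 1\{A\ge L\}+O(h\kappa/u_l).$$
By the forgetting property and symmetry, $|u|$ falls at rate $\tilde\Omega(1)$ whenever it exceeds a suitable level $\tilde O(h\kappa)$. It reaches that level within time $\tilde O(h)$ after $t_*$, and remains $\tilde O(h\kappa)$. ∎

**Late-time weights.** Apply Lemma A.5(a) to the targets (A.1) and to the zero targets. From time $\sigma_0\log^3n$ onward,
$$u_k\ge-2\omega\ \text{ if }y_i=j,\qquad u_k\le2\omega\ \text{ if }y_i=-j,\tag{A.5}$$
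and every coordinate outside $\{1\}\cup\bigcup_i\mathcal B_i$ has size at most $2\omega$.

With probability $1-o(1)$, independently of its label, a test noise vector avoids $\bigcup_i\mathcal B_i$ and has entries of size at most $\sigma_p\log n$. For such a test example,
$$\mu=\sum_r\Big([a_{y,r}]_+^q+[-\alpha a_{y,r}+e_r]_+^q-[-a_{-y,r}]_+^q-[\alpha a_{-y,r}+e_r']_+^q\Big),\tag{A.6}$$
where $|e_r|,|e_r'|=\tilde O(\sqrt s\,\omega)$.

## B Proofs

### B.1 A Mean-Field Formula

Fix $(j,r,i)$ and the realized sequence $H$ from (A.1). For $u\in\mathbb R$ and $x>0$, define $U_t(u,x)$ by
$$U_0=u,\qquad U_{t+1}=U_t+\eta\psi_t(U_t),\qquad\text{with targets }z_t=xH_t.$$
This is a trajectory. By (A.3), $U_t$ is nondecreasing and $1$-Lipschitz in $u$.

Let $\mathbb E$ average over independent $u\sim\mathcal N(0,\sigma_0^2)$ and $x\sim|\mathcal N(0,\sigma_p^2)|$, conditioned on $|u|\le\sigma_0\log n$ and $x\le\sigma_p\log n$. The sequence $H$ is held fixed in this average.

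**Lemma B.1.** With probability $1-o(1)$, for all $(j,r,i)$ and all $\tau\le1$,
$$N(t)=N(0)+s\,\mathbb E[xU_t(u,x)]\pm\tilde O(\tau+\sqrt s\,\eta^{1/3}).$$

*Proof.* **Step 1: tracking.** Compare an Adam coordinate $u_t$ with the sequence $U_t$ that has the same start and targets. Suppose that $t\ge n$ and $u_t-U_t\ge\eta^{1/3}$.

If $f_t(u_t)\ge\eta^{2/3}$, then (A.4) and the monotonicity of $\psi_t$ show that the difference grows by at most $O(\eta^{4/3})$. Otherwise $|\bar z_t-u_t|\le\eta^{2/3}$ and $f_t(U_t)\le u_t-U_t+\eta^{2/3}$. Then $\psi_t(U_t)\ge1-2\eta^{1/3}$, and the same bound follows because $u$ moves by at most $\eta$. By symmetry, $|u_t-U_t|=O(\eta^{1/3})$ for $\tau\le1$.

**Step 2: regularity.** Put $Y_t=U_t(px,x)/x$ and $\varphi(p,x)=x^2(Y_t-p)$. By Step 1,
$$N(t)-N(0)=\sum_k\varphi(u_k(0)/x_k,x_k)\pm\tilde O(\sqrt s\,\eta^{1/3}).$$
The function $\varphi$ is nonincreasing in $p$, and $|\varphi|\le x\tau$. The recursion for $Y$ is
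$$Y_{t+1}=Y_t+\frac\eta x\cdot\frac{\bar H_t-Y_t}{\sqrt{(1-\beta)\sum_k\beta^k(H_{t-k}-Y_t)^2+\eta^2/x^2}}.$$
Its derivative in $Y_t$ lies in $[0,1]$, and its partial derivative in $x$ has size at most $2\eta/x^2$. So $|\partial_xY_t|\le2\tau/x^2$ and $|\partial_x\varphi|\le4\tau$.

Divide $x$ by $\sigma_p\log n$ and $\varphi$ by $4\tau\sigma_p\log n$. For every $H$, the result belongs to the class $\mathcal F$ of continuous maps $\mathbb R\times(0,1]\to[-1,1]$ that are nonincreasing in the first variable and $1$-Lipschitz in the second.

**Step 3: uniform concentration.** Fix $s$ sample points. At level $l$, round the second argument up, and the function value down, to multiples of $2^{-l}$. This changes a function in $\mathcal F$ by at most $2^{1-l}$.

On each of the $2^l$ grid lines, the rounded function is monotone. It is therefore determined on the sample by $2^{l+1}$ breakpoints. So there are at most $(s+1)^{2\cdot4^l}$ rounded vectors, and successive roundings differ entrywise by $O(2^{-l})$.

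By the maximal inequality for a finite family of Rademacher sums, level $l$ contributes $O(2^{-l}\sqrt{s\,4^l\log s})$ to the expected supremum. Sum over $l\le\lceil\log_2s\rceil$; the remainder is $O(1)$. Symmetrization and McDiarmid's inequality now give, for independent identically distributed points,
$$\sup_{\varphi\in\mathcal F}\Big|\sum_k\varphi(p_k,x_k)-s\,\mathbb E\varphi\Big|=O(\sqrt s\log^{3/2}n)$$
with probability $1-e^{-\Omega(\log^2n)}$.

Conditionally on the truncations, the pairs $(u_k(0),x_k)$ are independent with the law used in $\mathbb E$. Undo the scaling, use $\mathbb E[xu]=0$, and take a union bound over $(j,r,i)$. ∎

### B.2 Proof of Theorem 4.1

**Noise stays small.** Put $\bar b=n^\nu\sigma_0$. We show by induction on $t$ that, for all indices,
$$N_{j,r,i}\le\bar b/2,\qquad -2\sigma_0\log n\le a_{j,r}\le2\log n.\tag{B.1}$$
Assume (B.1) before step $t$. If $y_i=j$, then $b\le\bar b$ at all these steps. If $y_i=-j$, then $b\le\bar b$ up to time $2\sigma_0\log n$, since $|a|\le3\sigma_0\log n$ until then.

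When $b\le\bar b$, the targets (A.1) have size at most
$$\tilde O(\Lambda\sigma_p\sigma_0n^{q\nu})\le h:=n^{-\delta/2}\sigma_0/(\kappa\sqrt s).$$
Since $\kappa\ge s^{-1/4}$,
$$\sqrt s\,(h\kappa+h^2/\sigma_0)\le2n^{-\delta/2}\sigma_0.\tag{B.2}$$

For $\tau\le2\sigma_0\log n$, apply Lemma A.6 to $U_t$. We have $\mathbb E[xS_\tau(u)]=0$, and $|u|$ has density $O(1/\sigma_0)$. Therefore
$$s\,|\mathbb E[xU_t]|=\tilde O\big(\sqrt s\,(h\kappa+h^2/\sigma_0)\big)\le\sigma_0.$$
Lemma B.1 gives $N=\tilde O(\sigma_0)$.

At time $2\sigma_0\log n$, Lemma A.6 gives $|u_k|=\tilde O(h\kappa+h^2/\sigma_0)$ for every $k$. If $y_i=j$, the lemma continues to give this bound at later times. If $y_i=-j$, the targets are nonpositive, so Lemma A.3 preserves the upper bound on $u_k$. In both cases (B.2) gives $N\le\sigma_0$.

When $a_{j,r}\le0$, its target is at least
$$-q\alpha\bar b^{q-1}/\lambda=-\tilde O(n^{1+q\nu}\Lambda s^{-1/2})\,\sigma_0\ge-\sigma_0.$$
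When $a_{j,r}\ge\log n$, every example of class $j$ has margin at least $\log^3n-1$, so the target is at most $1$. Lemma A.3, applied to each excursion into these regions, completes the induction.

**The feature grows.** Put $\Phi_j=\sum_r[a_{j,r}]_+^q$. By (B.1), $\mu_i=\Phi_{y_i}+o(1)$. Suppose that $\Phi_j\le\nu\log n$ and $a=a_{j,r}\ge\sigma_0/2$. Then $\ell_i\ge n^{-\nu}/3$ on class $j$, and $\alpha[b]_+^{q-1}\le a^{q-1}/n$ for all examples. By Lemma A.1(4), the target (A.2) is at least
$$\frac{q\,a^{q-1}}\lambda\Big(\frac{n^{-\nu}}{60}-\frac1n\Big)\ge n^{\delta/2}a.$$
So $a$ rises at rate $\gamma$, by Lemma A.5(a).

Some neuron starts at or above $\sigma_0$, so $\Phi_j$ reaches $\nu\log n$ in time $\tilde O(1)$. In any later excursion below this level, neurons above $\sigma_0$ lose only $O(n\eta)$, and the others contribute $o(1)$. Hence $\Phi_j\ge\nu\log n-o(1)$ from then on. This gives zero training error. By (A.6), the test margin is $\Phi_y+o(1)$ with probability $1-o(1)$. ∎

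### B.3 Proof of Theorem 4.3 and the First Part of Theorem 4.2

Put $\tau_1=\sigma_0\log^3n$ for Theorem 4.2, and $\tau_1=\sigma_0\log^{1/3}n$ for Theorem 4.3. Up to time $\tau_1$, every weight is $\tilde O(\sigma_0)$. Consequently $|b|=\tilde O(\sqrt s\,\sigma_0)=\tilde O(1/n)$ and $\ell_i=1/2+o(1)$.

**Lemma B.2 (Stage I, noise memorization).** Under the hypotheses of either theorem, if $i$ is seeded in $(j,r)$, then $b_{j,r,i}\ge n^{-o(1)}\sqrt s\,\sigma_0$ at all times in $[\sigma_0,\tau_1]$.

*Proof.* Here $H\ge0$. For $\rho\ge0$, put $\Delta_t=U_t(\rho,x)+U_t(-\rho,x)$. Taking $\rho=|u|$ gives $\mathbb E[xU_t]=\frac12\mathbb E[x\Delta_t]$.

The function $\psi_t(u)$ is an odd increasing function of $\bar z_t-u$, and $\bar z_t\ge0$. Hence
$$\psi_t(u)+\psi_t(-u)\ge0.\tag{B.3}$$
Since $u\mapsto u+\eta\psi_t(u)$ is nondecreasing, induction gives $\Delta_t\ge0$.

Put $b_0=\sigma_0\sqrt s\,\sigma_p/4$, so that $N(0)\ge2b_0$. Up to time $\tau_1$, we have $|b-N|=o(b_0)$. By Lemma B.1, there is $\theta=\tilde\Theta(\sigma_0)$, with $\theta\le\sigma_0/\log n$, such that $b\ge b_0$ up to time $\theta$.

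Now let $\theta\le\tau\le\tau_1$, and suppose that $b\ge\underline b\ge b_0$ throughout $[\tau-\theta,\tau)$. For $x\ge\sigma_p$, the target at every visit in this interval is at least
$$h:=\sigma_p\underline b^{\,q-1}/(n\lambda)=\tilde\Omega(\Lambda\underline b/\sqrt s).$$
We claim that
$$s\,\mathbb E[xU_t]\ge n^{-o(1)}\min\{n^\delta\underline b,\ \sqrt s\,\sigma_0\}.\tag{B.4}$$

*Under Theorem 4.2.* Take $x\ge\sigma_p$ and $\rho\le\gamma\theta/4$, an event of probability $\tilde\Omega(1)$. The targets are nonnegative, so $U(\pm\rho,x)\ge-\rho$ at all steps. Apply Lemma A.5(b) with $\zeta=h\kappa/\log^2n$. At time $\tau$, both values are at least $\frac12\min\{\zeta,\gamma\theta\}$. Thus
$$s\,\mathbb E[xU_t]=\tilde\Omega\big(\sqrt s\min\{h\kappa,\sigma_0\}\big),$$
and $\Lambda\kappa\ge n^\delta$ gives (B.4).

*Under Theorem 4.3.* Fix $x\ge\sigma_p$. Put $h'=(1-\beta)\min\{h,\theta\}/4$ and $t'=t-\lfloor h'/\eta\rfloor$. The map $U_{t'}(\cdot,x)$ is monotone and $1$-Lipschitz, moves points by at most $\tau$, and is nonnegative at $0$. So
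$$J=\{\rho\ge0:\ U_{t'}(-\rho,x)\in[-3h',-2h']\}$$
is an interval of length at least $h'$ inside $[0,2\tau_1]$. Its probability is at least $n^{-o(1)}h'/\sigma_0$.

Take $\rho\in J$ and $t'\le l<t$, and put $\zeta_l=-U_l(-\rho,x)\in[h',4h']$. The target $z_l$ is either $0$ or at least $h$, so $f_l(\zeta_l)=\Omega(h')$. By (A.3),
$$\Delta_{l+1}\ge(1-C\eta/h')\Delta_l+\eta\big(\psi_l(\zeta_l)+\psi_l(-\zeta_l)\big).$$
The last term is nonnegative by (B.3). At a visit, $\bar z_l\ge(1-\beta)h\ge\zeta_l$, so this term is at least $\eta\psi_l(0)$. If the visit is a record for $u=0$, then $\psi_l(0)\ge(1-\beta)/2$.

By Lemma A.4, every visit is at most $O(\log n)$ steps after such a record visit. Ages are $\tilde O(1)$, so record visits have frequency $\tilde\Omega(1)$. Summing over the $\lfloor h'/\eta\rfloor$ steps gives $\Delta_t=\tilde\Omega(h')$. Therefore
$$s\,\mathbb E[xU_t]\ge n^{-o(1)}\sqrt s\,\min\{h,\sigma_0\}^2/\sigma_0.$$
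Since $\Lambda^2\ge n^{2\delta}\sqrt s$ and $\underline b=\tilde\Omega(\sigma_0)$, this gives (B.4).

*Iteration.* The right side of (B.4) dominates the $\tilde O(\sigma_0)$ error in Lemma B.1. Hence $b\ge\min\{n^{\delta/2}\underline b,\,n^{-o(1)}\sqrt s\,\sigma_0\}$ at time $\tau$. Induction on $t$ first shows that $b\ge b_0$ up to time $\tau_1$. Each further application gains a factor $n^{\delta/2}$ and delays the start by $\theta$. A constant number of applications proves the lemma. ∎

**Every feature coefficient becomes negative.** Fix a neuron. By Lemmas A.1(4) and B.2, at all times in $[\sigma_0,\tau_1]$,
$$Z_t:=\frac{q\alpha}{2B\lambda}\sum_{i\in I_t}[b_{j,r,i}]_+^{q-1}\ge n^{-o(1)}\sqrt s\,\frac{\sigma_0^{q-1}}\lambda.$$
Here we used $q\ge3$. Both $|a|$ and the positive part of (A.2) are $\tilde O(\sigma_0^{q-1}/\lambda)$. So the target of $a$ is $-(1+o(1))Z_t$, and $|a|=o(Z_t)$.

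For Theorem 4.2, Lemma A.5(a) makes $a$ fall at rate $\gamma$. It is negative by time $\tau_1=\sigma_0\log^3n$.

For Theorem 4.3, condition on the data, the initialization and the batches up to step $t-n$. This fixes the numbers $c_i=[b_{j,r,i}(t-n)]_+^{q-1}$. By freshness and Hoeffding's inequality for sampling without replacement, their average over $I_t$ is within $B^{-1/3}\max_ic_i$ of their full average. With probability $1-o(1)$, this holds for all neurons and steps.

At times in $[2\sigma_0,\tau_1]$, Lemma B.2 shows that the full average is at least $n^{-o(1)}\max_ic_i$. The full average also changes by a factor $1+o(1)$ over $2n$ steps. So the last $n$ targets agree up to a factor $1+o(1)$, and (A.4) equals $-(1-o(1))\eta$. Since $a(0)\le\sigma_0\log^{1/4}n$, the coefficient is negative by time $\tau_1=\sigma_0\log^{1/3}n$.

**The coefficients do not return.** When $0\le a\le4n\eta$, the target is at most $q(4n\eta)^{q-1}/\lambda\le\eta$. Lemma A.3, applied to each excursion above zero, gives $a\le3n\eta\le\omega$ at all later steps.

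By (A.6), with probability $1-o(1)$ a test example of class $y$ has margin at most
$$\bar\mu_y=(2\alpha)^q\sum_r[-a_{y,r}]_+^q-\sum_r[-a_{-y,r}]_+^q+\eta^2.$$
We have $\bar\mu_1+\bar\mu_{-1}\le2\eta^2$, so one of these bounds is at most $\eta$. Convexity of the loss gives test loss at least $\log2-o(1)$. Thus Adam loses the feature. ∎

### B.4 Proof of the Second Part of Theorem 4.2

Assume $\kappa\ge ns^{-1/4}$, and consider times after $\tau_1=\sigma_0\log^3n$. By (A.5) and $a\le\omega$,
$$\mu_i=\sum_r[b_{y_i,r,i}]_+^q-\sum_r[-a_{-y_i,r}]_+^q+O(\eta^2).\tag{B.5}$$
We argue up to the first step at which one of the bounds
$$b_{j,r,i}\le\log n,\qquad |a_{j,r}|\le1/n\tag{B.6}$$
fails. Steps 2 and 3 below show that there is no such step.

**Lemma B.3 (Stage II, growth).** Let $b=b_{y_i,r,i}\ge\sigma_0$, and suppose that $R:=\kappa\ell_ib^{q-2}/(n\lambda)\ge n^\nu$. Then $b$ rises at rate $\tilde\Omega(\sqrt s)$.

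*Proof.* Over $2n$ steps, $b$ and $\ell_i$ change by factors $1+o(1)$. Put $\zeta_k=x_kRb/\log^2n$. By Lemma A.5(b), $u_k$ rises at rate $\gamma$ whenever $x_k\ge\sigma_p/n$ and $u_k\le\zeta_k$.

By (A.5) and $a\le\omega$, we have $\sum_kx_k[u_k]_+\le2b$. So the coordinates with $u_k>\zeta_k$ satisfy $\sum x_k^2\le2\log^2n/R$. By Cauchy–Schwarz, the sum of $x_k$ over all exceptional coordinates is at most
$$\sqrt{2s/R}\,\log n+s\sigma_p/n=o(\gamma s\sigma_p).$$
These coordinates, and $a$, move by at most $\eta$ per step. Since $\sum_kx_k\ge s\sigma_p/2$, the claim follows. ∎

Put $\ell^+=n^{1+2\nu}\lambda/\kappa$ and $\ell^-=n^{1-2\nu}\lambda$. Both are $o(1)$.

**Step 1: the training data are fitted.** While $\max_rb_{y_i,r,i}\le m^{-1/q}$, we have $\ell_i\ge1/4$. Any neuron with $b\ge\sigma_0$ then has $R\ge\Lambda\kappa/4\ge n^\nu$. By Lemmas B.2 and B.3, from some time $\tilde O(s^{-1/2})$ onward,
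$$\max_rb_{y_i,r,i}\ge m^{-1/q}/2.\tag{B.7}$$

Suppose next that $\ell_i\ge\ell^+$. Lemma B.3 applies to every neuron with $b\ge n^{-\nu/q}$. In (B.5), the largest of these contributes a rate $\tilde\Omega(\sqrt s)$, and the others contribute nonnegative rates. The remaining neurons cost $\tilde O(n^{-\nu/2}\sqrt s)$, and the feature terms cost $\tilde O(1)$.

So $\mu_i$ rises at rate $\tilde\Omega(\sqrt s)$. From some time $\tau_2=\tilde O(s^{-1/2})$ onward, $\ell_i\le2\ell^+$ for all $i$. In particular, the training error is zero.

**Step 2: the losses stay polynomially large.** During a period with $\ell_i\le\ell^-$, the target of $u_k$ is at most $n^{-\nu}x_k$. By Lemma A.3 and (A.5), each $u_k$ in a neuron of class $y_i$ gains at most $n^{-\nu}x_k+3\omega$ over the whole period. Each $b_{y_i,r,i}$ therefore gains $\tilde O(n^{-\nu})$, and $\mu_i$ gains $o(1)$.

Hence $\ell_i\ge\ell^-/2$ at all steps. By (B.5), $b\le O(\log^{1/q}n)$, which improves the first bound in (B.6).

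**Step 3: the feature coefficients stay small.** Up to time $\tau_2$, we have $|a|=\tilde O(s^{-1/2})$. Afterwards, the target (A.2) is at least $-\tilde O(\alpha\ell^+/\lambda)$. Lemma A.3 gives
$$|a_{j,r}|\le a^+:=\tilde O(\alpha n^{1+2\nu}/\kappa)=\tilde O(n^{2\nu}s^{-1/4})=o(1/n).$$
This improves the second bound in (B.6).

**Step 4: both classes keep a reversed feature.** Put $a^-=\alpha\kappa n^{-3\nu}$. Fix a step $t\ge n/\eta$, a class $j$, and an example $i$ of that class. Let $r$ attain the maximum in (B.7) at step $t$.

Over the preceding time $2a^-/\gamma$, the value $b_{j,r,i}$ changes by $\tilde O(\sqrt s\,a^-)=\tilde O(n^{-3\nu})$. It is therefore $\tilde\Omega(1)$ throughout that interval. Whenever $|a_{j,r}|\le2a^-$ there, the target of $-a_{j,r}$ is at least
$$-O\big(\ell^+(a^-)^2/\lambda\big)\ge-a^-.$$
At visits to $i$, it is at least
$$\tilde\Omega\big(\alpha\ell^-/(n\lambda)\big)-a^-\ge a^-\kappa^{-1}\log^2n.$$
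Lemma A.5(b) with $\zeta=a^-$ now gives $-a_{j,r}(t)\ge a^-/2$.

**Step 5: the test error.** We have $\alpha a^+/a^-=\tilde O(\alpha n^{1+5\nu}/\kappa^2)=\tilde O(n^{-1+5\nu})$. For either label, (A.6) gives
$$\mu\le2m(2\alpha a^+)^q-(a^-/2)^q<0.$$
Thus the test error is $1-o(1)$. ∎

### B.5 Proofs of the Corollaries

**Lemma B.4.** Fix $\delta'\in(0,1/2)$. Each sampler in the table has ages $\tilde O(1)$. It is $L$-retaining for $L\ge(1+\delta')G+\delta'\log n$, and $L$-forgetting for $\delta'\log n\le L\le(1-\delta')G$.

*Proof.* Ages are below $K$ for a fixed order and below $2K$ for reshuffling. With replacement, they are below $K\log^2n$ with probability $1-o(1)$.

Truncate ages at $K\log^2n$. Changing one independent batch, or one epoch, then changes a window average by $\tilde O(1/n)$. By McDiarmid's inequality and a union bound, all the averages in Definition 3.4 are within $n^{-1/3}$ of their means. It therefore suffices to study the age $A$ at a uniformly random step of a window.

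*Retaining.* The first two samplers have $A\le G$. With replacement,
$$\mathbb P(A>L)\le e^{-L/K}\le K^{-1-\delta'}e^{-\delta'(\log n)/K}=O(\log^{-1-\delta'}n),$$
because $p^{1+\delta'}e^{-\delta'p}$ is bounded for $p>0$.

*Forgetting.* The hypothesis forces $K\to\infty$. Each visit contributes $O(1)$ to the sum of $\beta^{A/2}$, so the mean of $\beta^{A/2}$ is $O(1/K)$. We bound $\mathbb P(A\ge L)$ from below.

- For a fixed order, it is at least $\delta'-o(1)$.
- For reshuffling, an example lies in the first $\delta'K/2$ batches of one epoch and the last $\delta'K/2$ of the next with probability $\Omega(\delta'^2)$. This creates $\Omega(\delta'K)$ steps of age at least $L$, so $\mathbb P(A\ge L)=\Omega(\delta'^3)$.
- With replacement, it equals $(1-1/K)^{\lceil L\rceil}\ge K^{-1+\delta'/2}$.

In each case this dominates $O(1/K)$, and the difference is $\tilde\Omega(1)$. ∎

**Proof of Corollary 4.4.** Let $G'=\min\{G,\ \log s/(2\log(1/\beta))\}$, so that $\lambda_*=\lambda_0\beta^{G'/2}$ and $G'=O(\log n)$. Choose $\delta'$ sufficiently small.

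For success, use $L=0$ if $G'\le2\delta'\log n$, and $L=(1-\delta')G'$ otherwise. Then $\kappa\le n^{\delta/2}\beta^{G'/2}$. Lemma B.4 and Theorem 4.1 apply, with $\delta/2$ in place of $\delta$.

For failure with $G'=G$, use $L=(1+\delta')G+\delta'\log n$. Then $\kappa\ge n^{-\delta/2}\beta^{G/2}$, and Theorem 4.2 applies. For failure with $G'<G$, use Theorem 4.3. ∎

**Proof of Corollary 4.5.** We have $L_\lambda=\Theta(\log n)$ and $\beta^{L_\lambda/2}=\lambda/\lambda_0$.

If $K\ge(1+\delta)K_*$, then $G\ge(1+\delta/2)L_\lambda$ for large $n$. So $\lambda$ exceeds $\lambda_*$ by a fixed power of $n$, and Corollary 4.4 applies.

If $K\le(1-\delta)K_*$, then $G\le(1-\delta)L_\lambda$. By Lemma B.4, the sampler is $L$-retaining for $L=(1-\delta/2)L_\lambda$. The corresponding $\kappa$ exceeds $\lambda/\lambda_0\ge n^2s^{-1/4}$ by a fixed power of $n$. Both parts of Theorem 4.2 apply. ∎

**Proof of Corollary 4.6.** Epochs have $3E=O(\log n)$ steps, so the sampler is fresh and its ages are $O(\log n)$. Theorem 4.3 gives the second part.

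For the first part, choose $L$ with $\kappa=s^{-1/4}$, so that $L\le E/2$. Each epoch contains one block of $E$ visits to a given example. This block accounts for at most $E+L$ steps of age below $L$, and for at most $E+O(1)$ in the sum of $\beta^{A/2}$. The window average in Definition 3.4 is therefore at least
$$\frac{3E-(E+L)-E}{3E}-o(1)\ge\frac16-o(1).$$
The sampler is $L$-forgetting, and Theorem 4.1 applies. ∎
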